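# Limits of the finite size expansion for spiking neural networks with spatially dependent coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the system size expansion of Qiu and Chow can be taken for a ring of $N$ deterministic theta neurons with exponential synapses. The time interval is fixed, the coupling is Lipschitz and of any strength, and the phases start independently from a smooth stationary mean field state. Power counting predicts that the first order covariance of the synaptic drive has an error of order $N^{-2}$ and that the $m$th cumulant has order $N^{1-m}$. We prove the first prediction outside a null set of times and lags, even at the edge of a bump. However, if the fastest neurons both receive and send synaptic input, both predictions fail at a lag equal to their period. When the firing rate also has nondegenerate critical points and a single highest peak, the worst case orders are exactly $N^{-7/4}$ for the covariance error and $N^{-m/2-3/4}$ for every $m\ge4$. We also show that, where the spike jitter is nonzero, first order theory gives the variance of a local spike count over one period only if the neighborhood contains many more than $\sqrt N$ neurons.

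## I. Introduction

Fluctuations in large networks of oscillators and spiking neurons are commonly computed by expanding around mean field theory in the inverse network size [1–3]. Qiu and Chow [4] carried this method over to theta neurons with spatially dependent coupling. They computed covariances to first order (tree level), proposed that higher orders and higher moments follow in the same way, and singled out the edge of a bump as the place where the expansion is in doubt. Shot noise theory [5,6] works at the same order. The power counting behind these expansions assigns the order $N^{1-m}$ to an $m$th cumulant. It has been proved for correlations in Kac-type and quantum models [7], deterministic particles with smooth forces [8], and noisy particles with bounded forces [9]. None of these theorems covers a deterministic network coupled by spikes.

Here, we prove that the tree level drive covariance of Ref. [4] is correct on fixed time intervals, and that the power counting beyond it is not. The reason is that the spike count variance of a periodic neuron has a corner whenever the counting window is a whole number of periods. Network fluctuations jitter the period by $N^{-1/2}$ and round this corner. Near a quadratic peak of the firing rate, a fraction $N^{-1/4}$ of the neurons have the same period to within the jitter. The covariance at that lag therefore changes by $N^{-1}N^{-1/2}N^{-1/4}$. A corner is not a polynomial in the jitter, so it also enters the higher cumulants, where each further factor costs $N^{-1/2}$ instead of $N^{-1}$.

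Theorem 1 gives a formula for the cumulants that includes this effect. Theorem 2 deduces the lower bounds for every smooth network that is synaptically connected at its peak, and their sharpness for nondegenerate rate profiles. Theorem 3 finds the smallest neighborhood to which the first order theory of the firing rate applies.

## II. Coupled neuron model

Place $N$ neurons at $z_j=j/N$ on a ring of length one, and let $n_j(t)$ count the passages of $\theta_j$ through $\pi$ during $(0,t]$. The model of Ref. [4] is

$$\dot\theta_j=1-\cos\theta_j+\big(I(z_j)+u(z_j,t)\big)(1+\cos\theta_j),\tag{1}$$

$$u(z,t)=a(z)e^{-\beta t}+\frac1N\sum_j w(z,z_j)\,(g*dn_j)(t),\qquad g(t)=\beta e^{-\beta t},\tag{2}$$

where $\beta>0$ and $*$ is convolution on $[0,t]$. The initial drive $a$ is a stationary mean field solution with firing rate $f$:

$$a(z)=\int w(z,y)f(y)\,dy,\qquad f=\frac1\pi\sqrt{\max(q,0)},\qquad q=I+a.\tag{3}$$

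**We assume throughout** that $w$ is Lipschitz, that $q$ is $C^2$ and positive somewhere, and that $f$ has bounded variation. The last condition holds if, for example, $q$ is analytic or has only simple zeros. Subthreshold regions are allowed, and no stability is required.

The initial phases are sampled from the stationary density, as in Ref. [4]. Write $f_j=f(z_j)$ and let $U_j$ be independent and uniform on $[0,1)$. Then $\tan(\theta_j(0)/2)$ equals $\pi f_j\tan\pi(U_j-\frac12)$ if $f_j>0$, and $-\sqrt{-q(z_j)}$ otherwise.

All times lie in a fixed interval $[0,t_*]$, and $N$ is large. Constants $c,C>0$ may depend on the network, on $t_*$ and on the order of a moment, but not on $N$. For a random variable, $X\lesssim\epsilon$ means $E|X|^k\le C_k\epsilon^k$ for every $k$. We put

$$v=u-a,\qquad v_j(t)=v(z_j,t),\qquad \ell_j=\int_0^{t_*}|v_j|\,dt .$$

The phases can be eliminated. For $f_j>0$ let

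$$\ddot Z_j+(\pi^2f_j^2+v_j)Z_j=0,\qquad Z_j(0)=1,\quad \dot Z_j(0)=i\pi f_j.\tag{4}$$

The function $\psi=\mathrm{Re}\,(e^{i\pi(U_j-1/2)}Z_j)$ satisfies $\tan(\theta_j/2)=-\dot\psi/\psi$, so its zeros are the spikes. Conservation of the Wronskian gives $\frac{d}{dt}\arg Z_j=\pi f_j|Z_j|^{-2}$. Hence

$$n_j(t)=\lfloor U_j+R_j(t)\rfloor,\qquad R_j=f_jA_j,\qquad A_j(t)=\int_0^t|Z_j|^{-2}ds .\tag{5}$$

Each neuron thus fires periodically according to its own clock $A_j$. This is Milne's amplitude–phase representation [10], and it expresses the structure found by Watanabe and Strogatz [11].

## III. Mean field theory

We first regularize the clocks. Replace $|Z_j|^{-2}$ in (5) by $\chi(|Z_j|^2)$, where $\chi$ is smooth, takes values in $[\frac13,3]$ and equals $1/x$ on $[\frac12,2]$. Set $R_j=n_j=0$ when $f_j=0$. Then $n_j$, $v$, $Z_j$ and $\dot Z_j$ are bounded on bounded time intervals. We show at the end of this section that the change is negligible.

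The Picard series for (4) has the kernel $\sin(\pi f_js)/(\pi f_j)$, which stays bounded as $f_j\to0$. Uniformly in $j$, it gives $|\dot A_j(t)-1|\le C\int_0^t|v_j|$ and

$$\dot R_j=f_j+h_{z_j}*v_j+Q_j,\qquad h_y(s)=\frac1\pi\sin\big(2\pi f(y)s\big).\tag{6}$$

Here $Q_j(t)$ is a quadratic form in $v_j$ with a bounded deterministic kernel, plus $O(\ell_j^3)$.

As in Ref. [8], we control correlations by changing one initial condition at a time. Let $\nabla_i$ denote the change in a quantity when $U_i$ is replaced by another value, and let $E_i$ denote the average over $U_i$ alone. Lemmas 1–3 are proved in the Appendix.

**Lemma 1.** *For all initial phases and all $i,j,k$:*

*(a) $\int_0^{t_*}|\nabla_iv_j|\,dt+|\nabla_iR_j(t)|\le C/N$, and $\int_0^{t_*}|\nabla_in_j|\,dt\le C/N$ if $i\ne j$.*

*(b) $|\nabla_jR_j(t)|\le C|\nabla_jU_j|/N$.*

*(c) $|\nabla_i\nabla_jR_k(t)|\le C/N^2$ if $i\neq j$.*

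The source of fluctuations is the rounding error $\xi(U,R)=\lfloor U+R\rfloor-R$. Let $p(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. This function is even and 1-Lipschitz. For fixed $R,R'$ and uniform $U$, we have $E\xi(U,R)=0$, $E|\xi(U,R)-\xi(U,R')|\le2|R-R'|$, and

$$E\,\xi(U,R)\xi(U,R')=\tfrac12\big[p(R)+p(R')-p(R-R')\big].\tag{7}$$

Write $\xi_j(t)=\xi(U_j,R_j(t))$. Given a set $\mathcal J$ of boundedly many neurons, let $R_j^c$ be the *cavity* value of $R_j$, computed with $U_i$ replaced by $0$ for all $i\in\mathcal J$. For $j\in\mathcal J$ put $\xi_j^c(t)=\xi(U_j,R_j^c(t))$. By Lemma 1(a), the integer parts in $\xi_j$ and $\xi_j^c$ agree unless $U_j+R_j^c$ is within $C/N$ of an integer. Therefore

$$|\xi_j(t)-\xi_j^c(t)|\le\omega_j(t),\qquad E_j\,\omega_j(t)\le C/N,\tag{8}$$

where $\omega_j$ is bounded and depends on no phase in $\mathcal J$ except $U_j$. Taking $\mathcal J=\{i,j\}$ shows that $E\,\xi_i(t)\xi_j(t)=O(1/N)$ for $i\neq j$.

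Riemann sums of functions of bounded variation have error $O(1/N)$. Thus (2) and (3) give

$$v(z,\cdot)=\frac1N\sum_jw(z,z_j)\,g*\big[d\xi_j+(\dot R_j-f_j)\,dt\big]+O(1/N),\tag{9}$$

where the last term is deterministic. After integration by parts, the terms containing $\xi_j$ have $L^2$ norm $O(N^{-1/2})$. Gronwall's inequality then yields $\sup_z\|v(z,t)\|_2\le CN^{-1/2}$.

We use the bounded difference inequality [12]: if $|\nabla_iX|\le\epsilon$ for all $i$, then $P(|X-EX|\ge x)\le2e^{-2x^2/(N\epsilon^2)}$, and so $\mathrm{Var}\,X\le N\epsilon^2$. With Lemma 1(a) it gives

$$P(\ell_j\ge x)\le Ce^{-cNx^2},\qquad\text{and hence}\qquad\ell_j\lesssim N^{-1/2}.\tag{10}$$

Suppose that every $\ell_j$ is below a small constant. Then $|Z_j|^2\in[\frac12,2]$ whenever $f_j>0$. If $f_j=0$, the corresponding $\psi$ stays close to $e^{t\sqrt{-q(z_j)}}$ and has no zero. The regularized solution then solves (1) and (2). The original network is also bounded, by Gronwall's inequality applied to $n_j(t)\le C+C\int_0^t\max_in_i$. The moments of the two networks therefore differ by $O(Ne^{-cN})$, and we work with the regularized one.

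## IV. Beyond mean field theory

### A. Computation of propagators

Let $G(z,y;s)/N$ be the linear response of the drive at $z$ to one extra spike at $y$, a time $s$ earlier. It vanishes for $s<0$, and for $s\ge0$ it obeys

$$(\partial_s+\beta)G(z,y;s)=\beta\int w(z,y')\,\big(h_{y'}*G(y',y;\cdot)\big)(s)\,dy',\qquad G(z,y;0)=\beta w(z,y).\tag{11}$$

By Picard iteration, the solution extends to an entire function of $s$, and $G$ and $\partial_sG$ are Lipschitz in $z$ and $y$. Let $G_N$ solve (11) with the integral replaced by its Riemann sum. By Gronwall's inequality, $G_N-G$ and its $s$ derivative are $O(1/N)$. Inserting (6) in (9) and solving the linear part gives

$$v(z,\cdot)=\frac1N\sum_jG_N(z,z_j;\cdot)*\big[d\xi_j+Q_j\,dt\big]+O(1/N),\tag{12}$$

again with a deterministic last term.

Tree level consists of dropping $Q_j$ and replacing $\xi_j$ by the independent processes $\xi_j^0(t)=\xi(U_j,f_jt)$. For $x=(z,t)$, define

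$$L(x)=N^{-1/2}\sum_j\big(G_N(z,z_j;\cdot)*d\xi_j^0\big)(t).$$

By (7), its covariance is a Riemann sum equal to $\Gamma+O(1/N)$, where

$$\Gamma(x,x')=\int_{f>0}\mathrm{Cov}\Big(\sum_{l\ge1}G(z,y;t-\tau_l),\ \sum_{l\ge1}G(z',y;t'-\tau_l)\Big)dy,\qquad\tau_l=\frac{l-U}{f(y)}.\tag{13}$$

This is the scaled drive covariance of Ref. [4]. In the notation used there, $G=\beta\int\Delta_v^vw$, the propagator $\Delta_v^\varphi$ from phase $\pi$ is $\frac12G(s)+\sum_{l\ge1}G(s-l/f)$, and $f=2\rho(y,\pi)$. The first two terms of their formula make up the second moment in (13), and the third is the product of the means.

Let $V$ be the centered Gaussian field with covariance $\Gamma$. For a window $[t,t']$, define the *jitter* at $y$ and its moments by

$$J(y)=\int_t^{t'}\big(h_y*V(y,\cdot)\big)(s)\,ds,\qquad\sigma(y)=\|J(y)\|_2,\qquad\gamma(y;x)=E\,V(x)J(y).\tag{14}$$

Both $\sigma$ and $\gamma$ are Lipschitz functions of $(y,f(y))$, so they are continuous and of bounded variation in $y$. Moreover $|\gamma|\le C\sigma$, and $\sigma\le Cf(y)(t'-t)$ because $|h_y|\le Cf(y)$.

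We call a time or lag $t$ *resonant* if $tf(y)$ is a positive integer at some critical point $y$ of $f$. By Sard's theorem, resonant times form a null set. Let $d(x)$ be the distance from $x$ to $\{1,2,\dots\}$, and put

$$\mu(t)=\int\frac{dy}{1+N\,d(tf(y))^2}.$$

The corresponding Riemann sum is $\mu(t)+O(N^{-1/2})$. If $t$ is nonresonant, the set where $d(tf(y))\le\epsilon$ has measure $O(\epsilon)$. If all critical points with $f>0$ are nondegenerate, it has measure $O(\sqrt\epsilon)$ uniformly in $t$. Summing over dyadic values of $\epsilon$ gives

$$\mu(t)=O(N^{-1/2})\ \text{ in the first case},\qquad\sup_t\mu(t)=O(N^{-1/4})\ \text{ in the second}.\tag{15}$$

Time averages are always small: uniformly in $y$,

$$\int_0^{t_*}\frac{ds}{1+N\,d(sf(y))^2}\le CN^{-1/2}.\tag{16}$$

A neuron affects its own clock, so $S_j(t)=E_j\xi_j(t)$ need not vanish. By (8), $|S_j|\le C/N$. Its fluctuation is smaller away from resonance.

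**Lemma 2.** $\displaystyle\|S_j(t)-ES_j(t)\|_2\le CN^{-3/2}+\frac{C/N}{1+N\,d(f_jt)^2}.$

### B. Generating function

Fix $m\ge2$, points $x_a=(z_a,t_a)$ and coefficients $\eta_a\in[-1,1]$, for $a=1,\dots,m$. Set

$$\epsilon_N=N^{-1}+N^{-1/2}\sum_a\mu(t_a).$$

We compute the cumulants of $\sqrt N\sum_a\eta_av(x_a)$. Integration by parts in (12) pairs $\xi_j$ with the bounded measure

$$\nu_j(ds)=\sum_a\eta_a\Big[\beta w(z_a,z_j)\,\delta_{t_a}(ds)+(\partial_sG_N)(z_a,z_j;t_a-s)\,\mathbf 1_{s<t_a}\,ds\Big].$$

Write $\xi_j(s)=\xi_j^0(s)+e_j(s)+S_j(s)$, so that $E_je_j(s)=0$. Put $X_j=\int\xi_j^0\,d\nu_j$ and $Y_j=\int e_j\,d\nu_j$. Up to an additive constant, our variable is

$$W=L+D+B,\qquad L=N^{-1/2}\sum_jX_j,\qquad D=N^{-1/2}\sum_jY_j.$$

Here $B=B_S+B_Q$ collects the terms in $S_j-ES_j$ and in $Q_j$. Both parts are $\lesssim N^{-1/2}$. Lemma 2 and (16) give the better bound $\|B_S\|_2\le C\epsilon_N$. For a single point the decomposition reads

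$$\sqrt N\,v(x)-L(x)-D(x)\lesssim N^{-1/2}.\tag{17}$$

The clocks average over time, which suppresses $D$.

**Lemma 3.** $\displaystyle\Big\|R_j(t)-f_jt-N^{-1/2}\int_0^t\big(h_{z_j}*L(z_j,\cdot)\big)\,ds\Big\|_2\le C/N.$

For complex $|\lambda|\le2$, introduce the weight

$$\Phi=\frac{e^{\lambda L}}{Ee^{\lambda L}}=\prod_j\Phi_j(U_j),\qquad\Phi_j=1+\lambda N^{-1/2}X_j+O(1/N).$$

Since $E|\Phi_j|^k=1+O(1/N)$, the weight $\Phi$ and all its subproducts are $\lesssim1$. We expand

$$\frac{Ee^{\lambda W}}{Ee^{\lambda L}}=\sum_{l,l'\ge0}\frac{\lambda^{l+l'}}{l!\,l'!}E\big[\Phi D^lB^{l'}\big].\tag{18}$$

Only finitely many terms affect the Taylor coefficients up to order $m$. By Cauchy's estimate, a bound on a term for $|\lambda|\le2$ also bounds its coefficients.

#### 1. Powers of $D$

Expand $D^l$ into monomials $\prod_{j\in\mathcal J}Y_j^{l_j}$ with $r=|\mathcal J|$ distinct indices, and condition on the phases outside $\mathcal J$. Let $Y_j^c=\int(\xi_j^c-\xi_j^0)\,d\nu_j$. Split each factor into a *cavity piece* $(Y_j^c)^{l_j}$ and an *error piece* $Y_j^{l_j}-(Y_j^c)^{l_j}$.

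The cavity piece is a function of $U_j$ alone, with absolute mean $\lesssim N^{-1/2}$ by (10). By (8), the error piece is dominated by a function of $U_j$ alone with mean $O(1/N)$. Every product of pieces therefore has $\Phi$-weighted expectation $O(N^{-r/2})$. There are two ways to gain a further factor $N^{-1/2}$:

- Each error piece gains one.
- If $l_j=1$ and no *other* index carries an error piece, index $j$ gains one. Indeed, either piece at $j$ has $E_j$-mean zero and the other pieces do not depend on $U_j$, so $\Phi_j$ can be replaced by $\Phi_j-1$.

Thus there is at least one gain if some $l_j=1$. There are at least two if $r\ge2$ and all $l_j=1$. The $O(N^r)$ monomials, with the prefactor $N^{-l/2}$, contribute $N^{-(l-r)/2}$ times the gains. This is $O(1/N)$ unless $(l,r)$ is $(1,1)$ or $(2,1)$. In particular,

$$E[\Phi D^l]=O(1/N)\quad(l\ge3),\qquad\|D\|_4\le CN^{-1/4},\qquad D\lesssim1.\tag{19}$$

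In the two remaining cases take $\mathcal J=\{j\}$, and write $\Phi^{(j)}=\prod_{i\ne j}\Phi_i$. The same estimates give

$$E[\Phi D]=\frac\lambda N\sum_jE\big[\Phi^{(j)}X_jY_j^c\big]+O(1/N),\qquad E[\Phi D^2]=\frac1N\sum_jE\big[\Phi^{(j)}(Y_j^c)^2\big]+O(1/N).$$

In (18) these combine into $(X_j+Y_j^c)^2-X_j^2$. Average this over $U_j$ using (7). We may then restore $\Phi_j$ at no cost, and replace $R_j^c$ by $R_j$ at cost $O(1/N)$. The two terms together equal $\frac12\lambda^2E[\Phi\Theta]+O(1/N)$, where

$$\Theta=\frac1{2N}\sum_j\iint\big[\Pi_j(s,0)+\Pi_j(s',0)-\Pi_j(s,s')\big]\,\nu_j(ds)\,\nu_j(ds'),\tag{20}$$

$$\Pi_j(s,s')=p\big(R_j(s)-R_j(s')\big)-p\big(f_j(s-s')\big)\lesssim N^{-1/2}.$$

#### 2. Terms containing $B$

By Hölder's inequality, the terms of (18) with $l'\ge2$ are $O(1/N)$, and those linear in $B_S$ are $O(\epsilon_N)$. By (6) and (17), up to an error $\lesssim1/N$, the variable $B_Q$ is $N^{-1/2}$ times the integral of

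$$\big(L(x)+D(x)\big)\big(L(x')+D(x')\big)$$

against a bounded deterministic measure. So $N^{1/2}E[\Phi D^lB_Q]$ reduces to expectations of $\Phi$ times factors of types $L$ and $D$.

With two or more factors of type $D$, the expectation is $O(N^{-1/2})$ by (19).

With exactly one, it has the form $N^{-1/2}\sum_jE[HY_j]$, where $H$ is $\Phi$ times at most two factors of type $L$. Since $E_jY_j=0$, we can subtract from $H$ its value at $U_j=0$. The oscillation of $H$ in $U_j$ is $\lesssim N^{-1/2}$, and so is $E_j|Y_j|$. The expectation is again $O(N^{-1/2})$.

With none, independence gives

$$E[\Phi L(x)L(x')]=E[L(x)L(x')]+\lambda^2E[L\,L(x)]\,E[L\,L(x')]+O(N^{-1/2}).$$

Altogether, $B$ contributes $N^{-1/2}(c_1\lambda+c_3\lambda^3)+O(\epsilon_N)$ to (18), with bounded coefficients $c_1,c_3$.

#### 3. The corners of $p$

For $s\ge s'$ write $R_j(s)-R_j(s')=\varrho_0+\varrho$, with $\varrho_0=f_j(s-s')$ and $\varrho\lesssim N^{-1/2}$. Both $\varrho_0$ and $\varrho_0+\varrho$ are nonnegative. On $[0,\infty)$ the function $p$ is piecewise quadratic, with corners only at the positive integers. With $p'$ the right derivative,

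$$|\Pi_j(s,s')-p'(\varrho_0)\varrho|\le\varrho^2+2|\varrho|\,\mathbf 1_{|\varrho|\ge d(\varrho_0)}.$$

The right side has $L^2$ norm at most $C/N+CN^{-1/2}/(1+Nd(\varrho_0)^2)$.

Apply this to every part of (20) except the terms $\Pi_j(t_a,t_b)$ that come from pairing two atoms in $\Pi_j(s,s')$. By (16) and the definition of $\mu$, the remainders add up to $O(\epsilon_N)$. By Lemma 3, $E[\Phi\varrho]$ is a bounded multiple of $\lambda N^{-1/2}$, plus $O(1/N)$. The linear terms therefore only change $c_3$.

We now take the logarithm of (18). Products of corrections are $O(1/N)$, and the $k$th cumulant of the independent sum $L$ is $O(N^{1-k/2})$. Absorbing its third cumulant in $c_3$, we obtain

$$\begin{aligned}\log Ee^{\lambda W}={}&\frac{\lambda^2}2\mathrm{Var}\,L+\frac{c_1\lambda+c_3\lambda^3}{\sqrt N}\\&-\frac{\lambda^2\beta^2}{2N}\sum_{a<b}\eta_a\eta_b\sum_jw(z_a,z_j)w(z_b,z_j)\,E\big[\Phi\,\Pi_j(t_a,t_b)\big],\end{aligned}\tag{21}$$

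with error $O(\epsilon_N)$ in each Taylor coefficient up to order $m$.

#### 4. Averaging over the jitter

Fix $a<b$ and let $\tau=|t_a-t_b|$. Take $\sigma$ and $\gamma_i=\gamma(\cdot\,;x_i)$ from (14) for the window between these two times, and put $\bar\gamma=\sum_i\eta_i\gamma_i$. Let $\zeta$ be standard normal, with density $\varphi$.

We use the mean central limit theorem [13, Theorem 1.1] in the following form. Suppose that independent centered variables are bounded by $\epsilon$ and their sum $\Sigma$ has variance $s^2$. Then $|EF(\Sigma)-EF(s\zeta)|\le\epsilon$ for every 1-Lipschitz $F$.

By Lemma 3, the increment of $R_j$ over the window is $f_j\tau+N^{-1/2}J_j$, up to $O(1/N)$ in $L^2$. Here $J_j$ is defined like $J(z_j)$ with $L$ in place of $V$, so it is a sum of independent terms of size $O(N^{-1/2})$.

For real $\lambda\in[-1,1]$, the weight $\Phi$ is a product probability density with factors $1+O(N^{-1/2})$. Under it, $J_j$ has mean $\lambda\bar\gamma(z_j)+O(N^{-1/2})$ and standard deviation $\sigma(z_j)+O(N^{-1/2})$. Hence

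$$E[\Phi\,\Pi_j(t_a,t_b)]=F_{z_j}(\lambda)+O(1/N),\qquad F_y(\lambda)=E\,p\Big(f\tau+\frac{\sigma\zeta+\lambda\bar\gamma}{\sqrt N}\Big)-p(f\tau),\tag{22}$$

where $f$, $\sigma$ and $\bar\gamma$ are evaluated at $y$. These functions have bounded variation, so the sum over $j$ in (21) becomes an integral, with total error $O(1/N)$ for real $\lambda$.

This error is analytic and bounded for $|\lambda|\le2$. To see this for $F_y$, write the shift by $\lambda\bar\gamma$ as the weight $\exp(\lambda\bar\gamma\zeta/\sigma-\lambda^2\bar\gamma^2/2\sigma^2)$ and use $|\bar\gamma|\le C\sigma$. Now a function that is $O(1/N)$ on $[-1,1]$ and has bounded $n$th derivative has $k$th derivative $O(N^{-1+k/n})$ at zero, for $k<n$. This follows from Taylor's theorem on an interval of length $N^{-1/n}$. The Taylor coefficients of the error are thus $O(N^{-1+\delta})$ for every $\delta>0$, and its constant term is $O(1/N)$.

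Define

$$\Psi_2(x)=E\max(\zeta-|x|,0),\qquad\Psi_m=\varphi^{(m-4)}\quad(m\ge4).$$

Since $p''=2\sum_{k\in\mathbb Z}\delta_k-2$, we find for $m=2$ and $m\ge4$ that

$$F_y^{(m-2)}(0)=\frac{2\sigma}{\sqrt N}\Big(\frac{\bar\gamma}\sigma\Big)^{m-2}\sum_{k\in\mathbb Z}\Psi_m\Big(\frac{\sqrt N(f\tau-k)}\sigma\Big)+O(1/N).$$

The first term is read as zero where $\sigma=0$. The terms with $k\le0$ are exponentially small, because $\sigma\le Cf\tau$.

### C. Covariance functions and higher cumulants

#### 1. Drive cumulants

Let $\kappa_m$ be the joint cumulant of $u(x_1),\dots,u(x_m)$. Put $\hat\kappa_2=\kappa_2-\Gamma(x_1,x_2)/N$, the error of the tree level covariance, and $\hat\kappa_m=\kappa_m$ for $m\geq4$.

The coefficient of $\lambda^m$ in (21) is a polynomial in $\eta$. Our estimates are uniform on $[-1,1]^m$, so they pass to its coefficients. The coefficient of $\eta_1\cdots\eta_m$ is $N^{m/2}\kappa_m$. We have proved the following.

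**Theorem 1.** *Under the assumptions of Sec. II, uniformly in $x_1,\dots,x_m$, we have $\kappa_3=O(N^{-2})$. For $m=2$ and each $m\ge4$, and for every $\delta>0$,*

$$\begin{aligned}N^{m/2}\hat\kappa_m={}&-\frac{\beta^2}{\sqrt N}\sum_{a<b}\sum_{k\ge1}\int w(z_a,y)w(z_b,y)\,\sigma\prod_{i\ne a,b}\frac{\gamma_i}\sigma\ \Psi_m\Big(\frac{\sqrt N\,(f(y)|t_a-t_b|-k)}\sigma\Big)dy\\&+O\Big(N^{-1+\delta}+N^{-1/2}\sum_a\mu(t_a)\Big).\end{aligned}\tag{23}$$

*Here $\sigma$ and $\gamma_i$ refer to the window between $t_a$ and $t_b$. For $m=2$ one may take $\delta=0$.*

The term of the pair $(a,b)$ is $O(N^{-1/2}\mu(|t_a-t_b|))$. By (15), the tree level covariance therefore has error $O(N^{-2})$ whenever $t_1$, $t_2$ and $|t_1-t_2|$ are nonresonant. This holds at every location, including the edge of a bump.

For a lower bound we must show that recurrent feedback cannot cancel the jitter.

**Lemma 4.** *Let $f(y)>0$ and $\tau=1/f(y)$, and let $t+\tau$ be nonresonant. Suppose that the set of $y'$ with $w(y,y')\ne0$ and $0<f(y')\le f(y)$ has positive measure. Then $\sigma(y)>0$ for the window $[t,t+\tau]$.*

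*Proof.* By (13) and (14), $\sigma(y)^2=\int\mathrm{Var}\,H_{y'}(U)\,dy'$, where

$$H_{y'}(U)=\sum_{l\ge1}\big[P(t+\tau-\tau_l)-P(t-\tau_l)\big],\qquad\tau_l=\frac{l-U}{f(y')},\qquad P(s)=\int_0^sh_y*G(y,y';\cdot).$$

The function $P$ vanishes for $s<0$. For $s\geq0$ it is analytic, with $P(s)=\frac13\beta f(y)w(y,y')s^3+O(s^4)$. Since $H_{y'}$ is continuous, it suffices to show that it is nonconstant for almost every $y'$ in the given set.

If $f(y')=f(y)$, the sum telescopes to $P(t+\tau-\tau_1)$, which is nonconstant by analyticity.

If $f(y')<f(y)$, discard the finitely many $y'$ for which $f(y')(t+\tau)$ is an integer. Some $U\in(0,1)$ then puts a spike at $t+\tau$. There is no spike at $t$ for this $U$, since spikes are more than $\tau$ apart. The third derivative of $H_{y'}$ therefore jumps there. ∎

Let $y_0$ be a global maximum of $f$, and let $T=1/f(y_0)$ be the shortest period. We say that the peak is *connected* if $w(y_0,y')f(y')\ne0$ for some $y'$ and $w(z,y_0)\ne0$ for some $z$. Assume this, and choose $t$ so that $t$ and $t+T$ are nonresonant.

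By Lemma 4, $\sigma_0=\sigma(y_0)>0$ for the window $[t,t+T]$. By (14), $\sigma_0^2$ is an integral over $s$ of $\gamma(y_0;(y_0,s))$ against a bounded weight. Hence $\gamma_0=\gamma(y_0;(y_0,s))$ is nonzero for a set of $s\in[0,t+T]$ of positive measure. Choose such an $s$ with $s$, $|s-t|$ and $t+T-s$ nonresonant, and take

$$x_1=(z,t),\qquad x_2=(z,t+T),\qquad x_3=\dots=x_m=(y_0,s).\tag{24}$$

Only the pair $(1,2)$ with $k=1$ survives in (23), leaving

$$N^{m/2}\hat\kappa_m=-\frac{\beta^2}{\sqrt N}\int w(z,y)^2\,\sigma\Big(\frac\gamma\sigma\Big)^{m-2}\Psi_m\Big(\frac{\sqrt N\,(Tf(y)-1)}\sigma\Big)dy+O(N^{-1+\delta}).\tag{25}$$

For $m=2$ and $m=4$ the integrand is nonnegative. Since $|Tf(y)-1|\le C|y-y_0|^2$, it is bounded below by a positive constant for $|y-y_0|\le N^{-1/4}$. If $f$ is constant near $y_0$, it is bounded below on a fixed interval.

If the global maximum is unique and $f''(y_0)<0$, we rescale $y-y_0$ by $N^{-1/4}$. Dominated convergence applies, by the Gaussian decay of $\Psi_m$. The limit involves the constants

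$$\Lambda_m=\int_0^\infty\Psi_m(-x)\frac{dx}{\sqrt x},\qquad\Lambda_2=\tfrac23E|\zeta|^{3/2},\quad\Lambda_4=\tfrac12E|\zeta|^{-1/2},\quad\Lambda_5=\tfrac12E|\zeta|^{1/2}.$$

For $m\ge4$, the Hermite relation $\Psi_{m+2}+x\Psi_{m+1}+(m-3)\Psi_m=0$ and an integration by parts give $\Lambda_{m+2}=-(m-\frac72)\Lambda_m$. None of these constants vanishes. Together with the upper bound from (15) and (23), this proves our main result.

**Theorem 2.** *Under the assumptions of Sec. II, suppose that the peak is connected and that $t_*>T$. For almost every $t\in[0,t_*-T]$ there is an $s$ such that (a) and (b) hold at the points (24).*

*(a) For large $N$,*
$$\hat\kappa_2\le-cN^{-7/4},\qquad\kappa_4\le-cN^{-11/4}.$$
*If $f$ is constant near $y_0$, the powers can be replaced by $N^{-3/2}$ and $N^{-5/2}$.*

*(b) If $y_0$ is the only global maximum and $f''(y_0)<0$, then for $m=2$ and every $m\ge4$,*
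$$\lim_{N\to\infty}N^{m/2+3/4}\,\hat\kappa_m=-\Lambda_m\,\beta^2w(z,y_0)^2\,\sigma_0^{3/2}\Big(\frac{\gamma_0}{\sigma_0}\Big)^{m-2}\sqrt{\frac2{T|f''(y_0)|}}\ \ne\ 0 .$$

*(c) If, in addition to the hypotheses of (b), all critical points with $f>0$ are nondegenerate, then for the same $m$ and large $N$,*
$$cN^{-m/2-3/4}\le\sup_{x_1,\dots,x_m}|\hat\kappa_m|\le CN^{-m/2-3/4}.$$

In case (b), the $m$th cumulant exceeds its power counting order by the factor $N^{(2m-7)/4}$ for every $m\ge4$. For the cosine coupling and sinusoidal input of Fig. 1 of Ref. [4], $q$ is a constant plus a nonzero sinusoid, so all three parts apply. Identical active neurons with nonzero uniform coupling fall under the flat case of (a).

#### 2. Rate variance

Ref. [4] defines local rates by averaging over a neighborhood. Its mean field argument allows $N^{1-\alpha}$ neurons for any $0<\alpha<1$. We now show that fluctuations require more.

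Fix $y$ with $f(y)>0$ and a window of length $\tau=1/f(y)$ for which $\sigma=\sigma(y)>0$. Let a bar denote the increment over this window. Let $\mathcal N=M^{-1}\sum_j\bar n_j$ be the mean spike count of the $M$ neurons nearest to $y$, where $1\le M=o(N)$. Then

$$\mathcal N=\frac1M\sum_j\bar\xi_j+\mathcal R,\qquad\mathcal R=\frac1M\sum_j\bar R_j.$$

Lemma 3 and the continuity of $J(y)$ give $\mathrm{Var}\,\mathcal R=(\sigma^2+o(1))/N$. By (7), (8) and (22) at $\lambda=0$, and since $p(1+x)=|x|+O(x^2)$,

$$\mathrm{Var}\,\bar\xi_j=E\,p(\bar R_j)+O(1/N)=(1+o(1))\,E\big|f_j\tau-1+\sigma\zeta/\sqrt N\big|.$$

In particular, $E|\bar\xi_j|=o(1)$ uniformly over the neighborhood.

The remaining covariances are $o(1/N)$. For $i\ne j$, (8) with $\mathcal J=\{i,j\}$ gives

$$|\mathrm{Cov}(\bar\xi_i,\bar\xi_j)|\le\frac CN\Big(E|\bar\xi_i|+E|\bar\xi_j|+\frac1N\Big).$$

Splitting $\mathcal R$ into $\mathcal R-E_j\mathcal R=O(1/N)$ and $E_j\mathcal R$, and using $|S_j|\le C/N$, gives

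$$|\mathrm{Cov}(\bar\xi_j,\mathcal R)|\le\frac CNE|\bar\xi_j|+CN^{-3/2}.$$

Hence

$$\mathrm{Var}\,\mathcal N=(1+o(1))\bigg[\frac{\sigma^2}N+\frac1{M^2}\sum_jE\Big|f_j\tau-1+\frac{\sigma\zeta}{\sqrt N}\Big|\bigg].\tag{26}$$

First order theory replaces $\bar n_j$ by its linear response $\bar\xi_j^0+f_j\tau+N^{-1/2}J_j$. The same calculation then gives (26) with $\zeta$ set to zero. That expression has order $1/N$, because $|f_j\tau-1|\le CM/N$. Restoring $\zeta$ adds at most $C/(M\sqrt N)$, and it adds at least $c/(M\sqrt N)$ when $M=O(\sqrt N)$. This proves the following.

**Theorem 3.** *Under the assumptions of Sec. II, count spikes over one period at a location where $\sigma>0$, as holds under the hypotheses of Lemma 4. For $1\le M=o(N)$, the ratio of $\mathrm{Var}\,\mathcal N$ to its first order value tends to one if and only if $M/\sqrt N\to\infty$. If $M=o(\sqrt N)$, the ratio diverges and*

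$$\mathrm{Var}\,\mathcal N\sim\sqrt{\frac2\pi}\,\frac{\sigma}{M\sqrt N}.$$

For $M=N^{1-\alpha}$, the first order variance is thus correct precisely when $\alpha<1/2$.

## V. Discussion

We set out to find how much of the finite size expansion survives in a deterministic spiking network. On a fixed time interval, the tree level drive covariance is correct and the third cumulant obeys the expected bound. If the peak is connected, however, there is no $N^{-2}$ covariance correction valid at all lags, and the fourth cumulant is already larger than power counting allows. Smoother coupling or input cannot repair this, because a smooth rate profile on a ring always has a critical maximum.

The mechanism combines familiar ingredients. Finite size fluctuations are known to diffuse individual phases [2,3]. The density of periods has a van Hove singularity [14] at each critical value. The order $N^{-1/4}$ in (19) is the same as in Bahadur's remainder for sample quantiles [15]. Equation (23) shows how these enter the cumulants of a recurrent network. It requires only the propagators already computed in Ref. [4], provided that the jitter is kept inside the function $p$ instead of being expanded.

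At fixed time, the edge of a bump produces no anomalous term at these orders. This does not conflict with the deviations seen there in the simulations of Ref. [4], since our constants may be large and may grow with $t_*$. We have not treated times that grow with $N$, and for the equal time variance at a resonant time we have only an upper bound. The anomalous term is also proportional to the square of the jump in the synaptic kernel, so synapses with a finite rise time require a separate analysis.

## Appendix: Stability estimates

### 1. Proof of Lemma 1

Since $v$ is bounded, the Green's function $K(t,s)$ of (4) and its derivative $\partial_sK$ are bounded, and $K(t,t)=0$. We also use the identity $g*dn=\beta n-\beta\,g*n$.

*Parts (a) and (b).* Let $F(t)=\max_j\int_0^t|\nabla_iv_j|$. Variation of constants gives $|\nabla_iZ_j(t)|\le CF(t)$, and hence $|\nabla_iA_j(t)|\le C\int_0^tF$.

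The $l$th spike of neuron $j$ occurs when $A_j$ reaches $(l-U_j)/f_j$. For $j\ne i$ this level is the same in both runs. The clocks have speed at least $\frac13$. So if the earlier of the two spike times is $\tau$, the later one follows within $3|\nabla_iA_j(\tau)|$. Each neuron has boundedly many spikes, and therefore

$$\int_0^t|\nabla_in_j|\le C\int_0^tF\qquad(j\ne i).$$

For $j=i$ the level also moves. This adds $C\iota$ to the right side, where $\iota=\min(1,|\nabla_iU_i|/f_i)$. Summing over neurons in (2) gives $F(t)\le C\iota/N+C\int_0^tF$, so $F\le C\iota/N$. This proves (a). Multiplying the bound on $\nabla_iA_i$ by $f_i$ proves (b).

*Part (c).* Label the four runs $00,10,01,11$, write $\nabla^2=\nabla_i\nabla_j$, and set

$$F_2(t)=\max_k\int_0^t\Big|\int_0^s\nabla^2v_k\Big|\,ds.$$

For a neuron $k$, with its index omitted,

$$(\partial_t^2+\pi^2f^2+v^{11})\nabla^2Z=-Z^{00}\nabla^2v-(v^{11}-v^{10})(Z^{10}-Z^{00})-(v^{11}-v^{01})(Z^{01}-Z^{00}).$$

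The last two terms have $L^1$ norm $O(N^{-2})$ by the first difference bounds. Apply $K$, and integrate the first term by parts. The boundary terms vanish, so $|\nabla^2Z_k(t)|\le CF_2(t)+CN^{-2}$. First differences of $Z_k$ are $O(1/N)$, so Taylor's theorem gives

$$|\nabla^2A_k(t)|\le C\int_0^tF_2+CN^{-2}.$$

Let $k\ne i,j$, and consider the four times $\tau^{ab}$ of one spike. Suppose that the earliest is $\tau\le t$. The others lie within $C/N$ of it, if we continue the dynamics slightly past $t_*$. The four clock speeds are Lipschitz in time and differ by $O(1/N)$ at $\tau$. The common level therefore equals

$$A_k^{ab}(\tau)+\dot A_k^{00}(\tau)(\tau^{ab}-\tau)+O(N^{-2})$$

in each run. It follows that the second difference of the spike times is at most $3|\nabla^2A_k(\tau)|+CN^{-2}$ in absolute value.

This spike contributes $\max(s-\tau^{ab},0)$ to $\int_0^sn_k$. The second difference of that contribution vanishes for $s\le\tau$. It is $O(1/N)$ on an interval of length $O(1/N)$, and afterwards it equals minus the second difference of the spike times. Hence

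$$\int_0^t\Big|\int_0^s\nabla^2n_k\Big|\,ds\le C\int_0^tF_2+CN^{-2}\qquad(k\ne i,j).$$

For $k=i$ or $k=j$, the left side is $O(1/N)$ by (a). Convolution commutes with time integration, so summing in (2) gives $F_2(t)\le CN^{-2}+C\int_0^tF_2$. Gronwall's inequality completes the proof. ∎

### 2. Proof of Lemma 2

Fix all phases except $U=U_j$, and write $R(U)=R_j(t)$. By Lemma 1(b), $R$ extends to $[0,1]$ with Lipschitz constant $C/N$. Let $k=\lfloor f_jt\rfloor+1$. The map that sends $U$ to the point of $[0,1]$ nearest to $k-R(U)$ is a contraction. Call its fixed point $U^*$, and define

$$\tilde S=R(U^*)-\int_0^1R(U)\,dU=O(1/N).$$

Suppose that $\sup_U|R(U)-f_jt|<d(f_jt)$. Since $R\geq0$, we then have $k-1\le R(U)<k$ for all $U$. The increasing function $U+R(U)$ reaches $k$ at $U^*$, so $E_jn_j(t)=k-U^*=R(U^*)$. Thus $S_j(t)=\tilde S$ on this event.

The supremum is $\lesssim N^{-1/2}$, so the complementary event has probability at most $C(1+Nd(f_jt)^2)^{-2}$. Consequently,

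$$\|S_j(t)-\tilde S\|_2\le\frac{C/N}{1+Nd(f_jt)^2}.$$

Now change $U_i$, with $i\ne j$. By Lemma 1(a), $U^*$ moves by $O(1/N)$. By Lemma 1(b), this displacement changes $R(U^*)$ by $O(N^{-2})$. The remaining change in $\tilde S$ is $(\nabla_iR)(U^*)-\int_0^1\nabla_iR$, which is $O(N^{-2})$ by Lemma 1(c). The bounded difference inequality gives $\mathrm{Var}\,\tilde S\le CN^{-3}$. ∎

### 3. Proof of Lemma 3

By (6), (10) and (17), it suffices to show that the time integral of $D(z_j,\cdot)$ against a bounded weight has $L^2$ norm $O(N^{-1/2})$. Such an integral equals $N^{-1/2}\sum_i\tilde Y_i$, where $\tilde Y_i$ is the time integral of $e_i(s)$ against a bounded weight. In particular, $E_i\tilde Y_i=0$.

The spikes of neuron $i$ lie within $C\ell_i$ of their unperturbed times, so $\tilde Y_i\lesssim N^{-1/2}$. For $k\neq i$, Lemma 1(a) gives $|\nabla_k\tilde Y_i|\le C/N$. Hence

$$E\,\tilde Y_i\tilde Y_k=E\big[(\tilde Y_i-E_k\tilde Y_i)(\tilde Y_k-E_i\tilde Y_k)\big]=O(N^{-2}).$$

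Thus $E(\sum_i\tilde Y_i)^2\le C$, as required. ∎

## References

[1] E. J. Hildebrand, M. A. Buice, and C. C. Chow, Kinetic theory of coupled oscillators, Phys. Rev. Lett. **98**, 054101 (2007).

[2] M. A. Buice and C. C. Chow, Correlations, fluctuations, and stability of a finite-size network of coupled oscillators, Phys. Rev. E **76**, 031118 (2007).

[3] M. A. Buice and C. C. Chow, Dynamic finite size effects in spiking neural networks, PLoS Comput. Biol. **9**, e1002872 (2013).

[4] S.-W. Qiu and C. C. Chow, Finite size effects for spiking neural networks with spatially dependent coupling, arXiv:1805.03601.

[5] V. V. Klinshov and S. Yu. Kirillov, Shot noise in next-generation neural mass models for finite-size networks, Phys. Rev. E **106**, L062302 (2022).

[6] S. Yu. Kirillov, O. A. Goryunov, J. Zhu, and V. V. Klinshov, Shot noise generated by subpopulations of neural networks, arXiv:2605.16982.

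[7] T. Paul, M. Pulvirenti, and S. Simonella, On the size of chaos in the mean field dynamics, arXiv:1708.07701.

[8] M. Duerinckx, On the size of chaos via Glauber calculus in the classical mean-field dynamics, arXiv:1912.01366.

[9] E. Hess-Childs and K. Rowan, Higher-order propagation of chaos in $L^2$ for interacting diffusions, arXiv:2310.09654.

[10] W. E. Milne, The numerical determination of characteristic numbers, Phys. Rev. **35**, 863 (1930).

[11] S. Watanabe and S. H. Strogatz, Constants of motion for superconducting Josephson arrays, Physica D **74**, 197 (1994).

[12] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (Cambridge University Press, 1989), p. 148.

[13] L. Goldstein, Bounds on the constant in the mean central limit theorem, Ann. Probab. **38**, 1672 (2010).

[14] L. Van Hove, The occurrence of singularities in the elastic frequency distribution of a crystal, Phys. Rev. **89**, 1189 (1953).

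[15] R. R. Bahadur, A note on quantiles in large samples, Ann. Math. Statist. **37**, 577 (1966).
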